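# The Marcus–Spielman–Srivastava Bound Holds in Every Unitarily Invariant Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $v_1,\dots,v_n\in\mathbb C^d$ be independent, finitely supported random vectors. Put $S=\sum_j v_jv_j^*$, and let $\tau$ list the $d$ largest of the numbers $\mathbf E|v_j|^2$. We prove that, for every unitarily invariant norm $f$, some outcome satisfies
$$f(S)\le\Big(\sqrt{f(\mathbf ES)}+\sqrt{f(\tau)}\Big)^2 .$$
For the operator norm, this is the theorem with which Marcus, Spielman and Srivastava solved the Kadison–Singer problem. The passage to all norms loses nothing in the constants.

We give two applications. The first concerns minimum-norm load balancing in which each job chooses a rank-one positive semidefinite matrix. A natural convex relaxation has worst-case integrality gap exactly 4. The optimal value can therefore be estimated within $4+\epsilon$ in polynomial time, and we also find a 70-approximate solution in polynomial time. The second application determines the unitarily invariant norms in which Anderson's paving conjecture holds: they are exactly those with lower Boyd index greater than 1.

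**Keywords and phrases** Minimum-norm optimization, Load balancing, Kadison–Singer problem, Paving, Rounding

## 1 Introduction

An instance of *minimum-norm matrix load balancing* (MatNormLB) has $n$ jobs. Job $j$ has a finite set $E_j$ of *options*, and these sets are disjoint. Each option $e\in E:=\bigcup_jE_j$ carries a vector $v_e\in\mathbb C^d$. An assignment $\sigma$ picks one option $\sigma(j)\in E_j$ per job, and produces the *load matrix*
$$S_\sigma=\sum_jv_{\sigma(j)}v_{\sigma(j)}^*.$$
Given a monotone, symmetric norm $f$ on $\mathbb R^d$, we want to minimize $f(S_\sigma)$, the $f$-norm of the eigenvalues of $S_\sigma$. These objectives are exactly the unitarily invariant norms.

Taking the options of job $j$ to be $\sqrt{p_{ij}}\,\mathbf e_i$, $i\in[d]$, gives minimum-norm load balancing on $d$ unrelated machines. Chakrabarty and Swamy introduced that problem [4] and gave a $(4+\epsilon)$-approximation [5]. Ibrahimpur and Swamy [8] obtained $2+\epsilon$, essentially matching the classical guarantee for makespan [12, 15]. They bound the load vector by the fractional load plus a vector formed from individual job sizes. Their result says that general symmetric norms cost no more than $\ell_\infty$. We ask whether this remains true when loads do not commute.

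The matrix analogue of makespan is the operator norm, and there the rounding question is Weaver's form [17] of the Kadison–Singer problem. Let $x$ be a *fractional assignment*: $x\ge0$ and $\sum_{e\in E_j}x_e=1$ for all $j$. Write
$$A(x)=\sum_ex_ev_ev_e^*,\qquad \tau_j(x)=\sum_{e\in E_j}x_e|v_e|^2 .$$
Marcus, Spielman and Srivastava [13] proved that some $\sigma$ in the support of $x$ has
$$\|S_\sigma\|\le\Big(\sqrt{\|A(x)\|}+\sqrt{\max_j\tau_j(x)}\Big)^2. \tag{1}$$

Later refinements, such as [3, 10], also concern the operator norm. For Schatten norms one can round independently and apply noncommutative Rosenthal inequalities [9], but the constants necessarily grow with the exponent. Estimates of the shape we seek are known for *freely* independent summands [16]; they do not produce an assignment. Ercan [6] controls all unitarily invariant norms on a single Gaussian event, in the setting of partial colorings. We know of no earlier extension of (1), with its constants, to general norms.

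**Our contributions.**

- **The bound (1) holds for every $f$** (Theorem 3.1). In fact, for any $\alpha,\beta>1$ with $1/\alpha+1/\beta=1$, some assignment satisfies
$$S_\sigma\preceq\alpha A(x)+\beta P,$$
where the eigenvalues of $P$ are the $d$ largest $\tau_j(x)$. For fixed $\alpha,\beta$, this one assignment serves all norms. The relation between $\alpha$ and $\beta$ is optimal (Proposition 3.5).
- **MatNormLB has a convex relaxation with worst-case gap exactly 4, and a polynomial-time 70-approximation** (Theorem 4.1). We access $f$ through a value oracle. The factor-4 rounding is existential, and we do not improve on [8] for diagonal instances.
- **We characterize the unitarily invariant norms that admit paving** (Theorem 5.2). This follows from one paving that controls every singular value (Theorem 5.1).

**Our techniques.** An interlacing family lets us control one eigenvalue, whereas a general norm depends on all of them. It would suffice to obtain (1) simultaneously for every $t$, for the subinstance of jobs of size at most $t$. Rounding dyadic size classes separately achieves this up to a constant factor, because the errors of the classes add up.

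We avoid that loss by a lifting. A vector of size $s$ is tensored with a vector $k_s$, where $\langle k_s,k_t\rangle=1/\max\{s,t\}$. This is the covariance of Brownian motion at times $1/s$ and $1/t$. All lifted jobs have size 1, so we round only once. Testing the resulting inequality against $tk_t$ returns every job of size at most $t$ with its original weight, and the error is proportional to $|tk_t|^2=t$. The lifting thus plays the role of the sorted buckets of Shmoys and Tardos [15].

The lifting can also be applied to an efficient rounding procedure, and Section 4 supplies one. It couples a resolvent to a concave variance term and moves along directions of negative curvature. We recall this idea from 2026 preprints on the algorithmic Kadison–Singer problem, by Ezeunala and Jiang and by Kathuria (cited from memory); it is related to Lehner's formula [11]. We claim no priority for efficient operator-norm rounding, and we prove the form that we need in full.

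## 2 Preliminaries

For a nonnegative vector $u$ of any length, $u^\downarrow$ is its non-increasing rearrangement, padded with zeros. For a norm $f$ on $\mathbb R^d$ we put $f(u)=f(u^\downarrow_1,\dots,u^\downarrow_d)$.

The singular values of a matrix $M$ are $s_1(M)\ge s_2(M)\ge\cdots$, also padded with zeros, and $f(M)=f(s(M))$. The eigenvalues of a Hermitian matrix are $\lambda_1\ge\lambda_2\ge\cdots$. For real $m\ge0$, define
$$\mathsf{Top}_m(M)=\int_0^m s_{\lceil u\rceil}(M)\,du .$$
For integer $m$, this is the sum of the $m$ largest singular values. For a partition $\Pi$ of the coordinates, $M_\Pi$ is obtained by zeroing all entries whose row and column lie in different parts.

▶ **Fact 2.1** (see [2]). *Let $f$ be a monotone, symmetric norm.*

(a) *$M\mapsto f(M)$ is a norm, and $0\preceq M\preceq M'$ implies $f(M)\le f(M')$.*

(b) *If $\mathsf{Top}_k(M)\le\mathsf{Top}_k(M')$ for all integers $k\ge1$, then $f(M)\le f(M')$.*

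(c) *Passing to $M_\Pi$, or to a submatrix, does not increase $f(M)$.*

(d) *If $\operatorname{rank}R\le r$, then $s_{k+r}(M+R)\le s_k(M)$. For Hermitian matrices, also $\lambda_{k+r}(M+R)\le\lambda_k(M)$.*

(e) *If $\|J\|\le1$, then $\mathsf{Top}_k(W^*JW)\le\mathsf{Top}_k(WW^*)$.*

A real polynomial is *real stable* if it has no zero with all variables in the open upper half-plane. A point $z\in\mathbb R^n$ is *above the roots* of $p$ if $p>0$ on $z+\mathbb R^n_{\ge0}$. Write $\Phi_p^j=\partial_jp/p$.

▶ **Theorem 2.2** ([13, Sections 3–6]).

(a) *Let $u_1,\dots,u_n$ be independent, finitely supported random vectors, and let $A_j=\mathbf Eu_ju_j^*$. The polynomial*
$$\mu(y)=\prod_j(1-\partial_{z_j})\det\Big(yI+\sum_jz_jA_j\Big)\Big|_{z=0}$$
*is real-rooted. In some outcome, $\|\sum_ju_ju_j^*\|$ is at most the largest root of $\mu$.*

(b) *For fixed $y>0$, the determinant above is real stable in $z$. Each operator $1-\partial_j$ preserves real stability.*

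(c) *Let $z$ be above the roots of a real stable $p$, and suppose $\Phi^j_p(z)\le1-1/\alpha$ with $\alpha>1$. Put $q=(1-\partial_j)p$. Then $z+\alpha\mathbf e_j$ is above the roots of $q$, and $\Phi^i_q(z+\alpha\mathbf e_j)\le\Phi^i_p(z)$ for all $i$.*

(d) *For $0<\varepsilon\le1/2$, every zero-diagonal matrix $T$ has a partition $\Pi$ into $\varepsilon^{-O(1)}$ parts with $\|T_\Pi\|\le\varepsilon\|T\|$.*

## 3 The Marcus–Spielman–Srivastava bound in every norm

Fix a fractional assignment $x$, and write $A=A(x)$ and $\tau=\tau(x)$. Call *heights* $h\in\mathbb R_{\ge0}^E$ *admissible* if $h_e=0$ only when $v_e=0$, and
$$\sum_{e\in E_j:\,h_e>0}x_e|v_e|^2/h_e\le1\qquad\text{for every job }j.$$
Two admissible choices are the expected sizes, $h_e=\tau_j$ for $e\in E_j$, and the actual sizes, $h_e=|v_e|^2$.

▶ **Theorem 3.1.** *Let $h$ be admissible, and let $\alpha,\beta>1$ satisfy $1/\alpha+1/\beta=1$. Some assignment $\sigma$ in the support of $x$ has both of the following properties.*

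(a) *For every $t\ge0$,*
$$\sum_{j:\,h_{\sigma(j)}\le t}v_{\sigma(j)}v_{\sigma(j)}^*\preceq\alpha A+\beta tI.$$

(b) *$S_\sigma\preceq\alpha A+\beta P$ for some $P\succeq0$ whose eigenvalues are the $d$ largest of the numbers $h_{\sigma(j)}$, padded with zeros.*

*Consequently, for every monotone, symmetric norm $f$, some $\sigma$ in the support of $x$ satisfies*
$$f(S_\sigma)\le\big(\sqrt{f(A)}+\sqrt{f(\tau)}\big)^2.$$

Call vectors $(w_e)_{e\in E}$ *normalized* if $\sum_{e\in E_j}x_e|w_e|^2\le1$ for all $j$. We say that $\sigma$ is an *$(\alpha,\beta)$-rounding* for them if it lies in the support of $x$ and
$$\sum_jw_{\sigma(j)}w_{\sigma(j)}^*\preceq\alpha\sum_ex_ew_ew_e^*+\beta I. \tag{2}$$
The following reduction is the main step. It preserves both constants.

▶ **Lemma 3.2** (Lifting). *Given admissible heights, there are explicit normalized vectors $w_e$, of dimension at most $d|E|$, with the following property. For any $\alpha,\beta>0$, every $(\alpha,\beta)$-rounding for $(w_e)$ satisfies (a) and (b) of Theorem 3.1.*

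**Proof.** Let $t_1<\dots<t_m$ be the distinct positive heights, and set $1/t_{m+1}=0$. Define
$$k_{t_i}=\sum_{l=i}^m\sqrt{1/t_l-1/t_{l+1}}\;\mathbf e_l\in\mathbb R^m .$$
Telescoping gives $\langle k_s,k_t\rangle=1/\max\{s,t\}$. Put $w_e=v_e\otimes k_{h_e}$, with $w_e=0$ if $h_e=0$. For $h_e>0$ we have $|w_e|^2=|v_e|^2/h_e$, so these vectors are normalized.

It suffices to prove (a) when $t$ is one of the $t_i$. Let $u\in\mathbb C^d$ and $\hat u=u\otimes tk_t$. Then
$$|\hat u|^2=t|u|^2,\qquad w_e^*\hat u=g_e\,v_e^*u,$$
where $g_e=1$ if $h_e\le t$, and $g_e=t/h_e$ otherwise. Evaluating (2) at $\hat u$ gives
$$\sum_jg_{\sigma(j)}^2|v_{\sigma(j)}^*u|^2\le\alpha\sum_ex_eg_e^2|v_e^*u|^2+\beta t|u|^2\le u^*(\alpha A+\beta tI)u .$$
Dropping the terms with $h_{\sigma(j)}>t$ from the left side proves (a).

For (b), let $b=(h_{\sigma(j)})_j^\downarrow$ and $k\in[d]$. Fewer than $k$ jobs have height greater than $b_k$. By (a), the matrix $S_\sigma-\alpha A$ is at most $\beta b_kI$ plus a matrix of rank less than $k$. Hence $\lambda_k(S_\sigma-\alpha A)\le\beta b_k$. Take $P$ to have eigenvalue $b_k$ on the $k$-th vector of an ordered eigenbasis of $S_\sigma-\alpha A$. ◀

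Next we run the barrier argument of [13] from a starting point suited to (2).

▶ **Lemma 3.3.** *If $\alpha,\beta>1$ and $1/\alpha+1/\beta=1$, then every normalized family has an $(\alpha,\beta)$-rounding.*

**Proof.** Let $C\succ0$ be the right side of (2). Independently for each $j$, let $u_j=C^{-1/2}w_e$ with probability $x_e$, for $e\in E_j$. Put $A_j=\mathbf Eu_ju_j^*$.

Fix $y\ge1$, and let $p(z)=\det(yI+\sum_jz_jA_j)$. We have
$$yI-\alpha\sum_jA_j=(y-1)I+\beta C^{-1}\succeq\beta C^{-1}.$$
So $z^0=(-\alpha,\dots,-\alpha)$ is above the roots of $p$. Moreover, for every $j$,
$$\Phi^j_p(z^0)=\operatorname{tr}\Big[\big(yI-\alpha\textstyle\sum_iA_i\big)^{-1}A_j\Big]\le\frac{\operatorname{tr}(CA_j)}{\beta}\le\frac1\beta=1-\frac1\alpha .$$

Apply Theorem 2.2(b),(c) for $j=1,\dots,n$ in turn. We find that $0$ is above the roots of $\prod_j(1-\partial_j)p$, so $\mu(y)>0$. As $y\ge1$ was arbitrary, all roots of $\mu$ are below 1. By Theorem 2.2(a), some outcome has $\sum_ju_ju_j^*\preceq I$, which is (2). ◀

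**Proof of Theorem 3.1.** Parts (a) and (b) follow from Lemmas 3.2 and 3.3. Taking the expected sizes as heights, (b) gives
$$f(S_\sigma)\le\alpha f(A)+\beta f(\tau). \tag{3}$$
The case $A=0$ is trivial. Otherwise, choose $\alpha=1+\sqrt{f(\tau)/f(A)}$ and $\beta=1+\sqrt{f(A)/f(\tau)}$. ◀

We obtain a version of Weaver's partition statement that makes no assumption on the vectors.

▶ **Corollary 3.4.** *Let $u_1,\dots,u_n\in\mathbb C^d$, $U=\sum_ju_ju_j^*$ and $\tau=(|u_j|^2)_j$. For every $r\ge1$ and every monotone, symmetric norm $f$, there is a partition $I_1,\dots,I_r$ of $[n]$ with*
$$f\Big(\sum_{j\in I_i}u_ju_j^*\Big)\le\Big(\sqrt{f(U)/r}+\sqrt{f(\tau)}\Big)^2\qquad\text{for all }i.$$

**Proof.** Give job $j$ the options $\mathbf e_i\otimes u_j$, $i\in[r]$, each with weight $1/r$ and height $\tau_j$. Then $A=I_r\otimes U/r$. Let $U_i$ be the $i$-th diagonal block of $S_\sigma$. Theorem 3.1(b) gives
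$$\lambda_k(U_i-\alpha U/r)\le\lambda_k(S_\sigma-\alpha A)\le\beta\tau_k^\downarrow.$$
Hence $f(U_i)\le\alpha f(U)/r+\beta f(\tau)$. Now optimize $\alpha$ and $\beta$ as above. ◀

The standard example of a tree shows that the constants are optimal.

▶ **Proposition 3.5.** *If $\alpha,\beta>0$ and $1/\alpha+1/\beta>1$, then in some instance every assignment violates (3) for the operator norm.*

**Proof.** Take a large ball in the infinite $(a,b)$-biregular tree. Vertices on the degree-$a$ side are coordinates, and vertices on the other side are jobs. The options of job $j$ are all signings of $\sum_{i\sim j}\pm\mathbf e_i$, and $x$ is uniform. Then $A\preceq aI$ and $\tau_j\le b$.

Any signing of the edges of a tree can be undone by changing signs at vertices. So for every $\sigma$, the norm $\|S_\sigma\|$ is the squared spectral radius of the ball. As the ball grows, this tends to $(\sqrt{a-1}+\sqrt{b-1})^2$ [14].

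If (3) were always attainable, this limit would be at most $\alpha a+\beta b$. Taking $a\sim M/\alpha^2$ and $b\sim M/\beta^2$ with $M\to\infty$ would give $(1/\alpha+1/\beta)^2\le1/\alpha+1/\beta$, a contradiction. ◀

## 4 A constant-factor approximation for MatNormLB

▶ **Theorem 4.1.** *The relaxation (CP) below has worst-case integrality gap exactly 4. Given a value oracle for $f$, one can in polynomial time estimate the optimum of MatNormLB within a factor $4+\epsilon$, and compute a 70-approximate assignment.*

**Convex relaxation.** We use the matrix version of the relaxation in [5]:
$$\min\ \max\{f(A(x)),\,f(\tau(x))\}\quad\text{over fractional assignments }x. \tag{CP}$$
The first term is convex by Fact 2.1(a). The second is convex because it is a maximum, over choices of $d$ coordinates, of convex functions.

▷ **Claim 4.2.** The value of (CP) is at most the optimum of MatNormLB.

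*Proof.* Let $x$ represent an assignment $\sigma$, and let $k\le d$. Let $Q$ project onto a $k$-dimensional space containing the $k$ longest chosen vectors. Then $\sum_{i\le k}\tau_i^\downarrow\le\operatorname{tr}(QS_\sigma)\le\mathsf{Top}_k(S_\sigma)$. Fact 2.1(b) gives $f(\tau)\le f(S_\sigma)$. ◁

The efficient counterpart of Lemma 3.3 is the following.

▶ **Lemma 4.3.** *A $(13,56)$-rounding of any normalized family can be computed in polynomial time.*

**Proof of Theorem 4.1.** Inequality (3) with $\alpha=\beta=2$ bounds the gap by 4. For the lower bound, take the instance of Proposition 3.5 with $a=b$. Its relaxation has value at most $a$, and its optimum approaches $4(a-1)$.

Scale $f$ so that $f(\mathbf e_1)=1$. Then $f$ lies between the $\ell_\infty$ and $\ell_1$ norms. In particular it is Lipschitz, and the value of (CP) is at least $\frac1d\sum_j\min_{e\in E_j}|v_e|^2$. The ellipsoid method for convex functions given by evaluation oracles [7] therefore solves (CP) within a factor $1+\epsilon$ in polynomial time. This gives the estimate.

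To obtain an assignment, apply Lemma 3.2 with the expected sizes as heights, and round using Lemma 4.3. Inequality (3) then holds with $\alpha+\beta=69$. Take $\epsilon\le1/69$. ◀

The rounding never consults $f$. Thus any explicit list of jointly satisfiable norm budgets can also be met within a factor 70.

### Proof of Lemma 4.3

Let $N$ be the number of options plus the dimension, and let $\hat A=\sum_ex_ew_ew_e^*$. We maintain weights $R\in[0,1]^E$. Each job is *open* until we assign it. An option is *live* if its job is open and $R_e>0$. Define
$$B=13\hat A+56I-\sum_eR_ew_ew_e^*,\qquad G=B^{-1},\qquad q_e=w_e^*Gw_e+10^{-4}.$$
With $\varphi(r)=r(2-r)$, put
$$F_j=\sum_{e\in E_j}\big(R_e-21\,q_e\varphi(R_e)\big),\qquad \Psi=\operatorname{tr}G+\sum_{j\text{ open}}\frac1{F_j-3}.$$
We keep $B\succ0$, and $F_j>3$ for every open job $j$. For an option $e$ of an open job $j$, let $y_e=(F_j-3)^{-2}$. Since $F_j\le N$, we have $y_e\ge N^{-2}$.

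▶ **Algorithm 1.** The step length $\eta=1/\operatorname{poly}(N)$ is fixed in the analysis.

**R1.** Discard all options with $x_e<1/(260N)$. Set $R_e=\min\{1,13x_e\}$ for the others.

**R2.** While an open job has an option with $R_e=1$, assign the job to that option and set its other weights to zero. If no job is open, stop.

**R3.** If some live $e$ has $\partial_e\Psi>y_e/20$, let $\rho$ be the unit vector that decreases $R_e$. Otherwise, let $\rho$ be a unit eigenvector for the least eigenvalue of the Hessian of $\Psi$ in the live coordinates, signed so that $\langle\nabla\Psi,\rho\rangle\le0$.

**R4.** Move $R$ a distance $\eta$ along $\rho$, stopping early if a live weight reaches 0 or 1. Go to R2.

**Analysis.** After R1 and the first execution of R2, we have $B\succeq56I$. Since $\varphi(r)\le2r$ and the family is normalized, each open job has
$$F_j\ge13-\tfrac1{20}-42\cdot13\big(\tfrac1{56}+10^{-4}\big)>3.1 .$$
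So initially $\Psi\le10N$. Step R2 never increases $\Psi$: it removes a positive term, decreases $G$ in the semidefinite order, and therefore does not decrease any remaining $F_j$. The next claim shows that R3 always finds a useful direction.

▷ **Claim 4.4.** Suppose that some job is open, and that $\partial_e\Psi\le y_e/20$ for all live $e$. Then the Hessian in R3 has an eigenvalue at most $-\gamma$, where $\gamma=10^{-4}N^{-2}$.

*Proof.* All sums below are over live options. Put
$$\Gamma_{ef}=|w_e^*Gw_f|^2,\qquad Z=G\Big(I+21\sum_ey_e\varphi(R_e)w_ew_e^*\Big)G,\qquad z_e=w_e^*Zw_e .$$
Since $\partial_eG=Gw_ew_e^*G$, we have $\partial_e\Psi=z_e+21y_eq_e\varphi'(R_e)-y_e$. The hypothesis therefore gives
$$\frac{z_e}{21y_e}\le\frac1{20},\qquad q_e\varphi'(R_e)\le\frac1{20}. \tag{4}$$

Let there be $n'$ open jobs. Consider a direction $\rho$ orthogonal to their $n'$ gradients $\nabla F_j$, and put $\Delta=\sum_e\rho_ew_ew_e^*$. Along $\rho$ we have $G'=G\Delta G$ and $G''=2G\Delta G\Delta G$. Using $\varphi''=-2$, we get
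$$\frac{\Psi''}{42}=\frac{\operatorname{tr}(Z\Delta G\Delta)}{21}+\sum_{e,f}y_e\varphi'(R_e)\Gamma_{ef}\rho_e\rho_f-\sum_ey_eq_e\rho_e^2 .$$
In the variables $\xi_e=\sqrt{y_eq_e}\,\rho_e$, the right side is
$$\xi^{\mathsf T}Q\xi+\xi^{\mathsf T}M\xi-|\xi|^2,\qquad\text{where }M_{ef}=\varphi'(R_e)\sqrt{\frac{y_e}{y_f}}\,\frac{\Gamma_{ef}}{\sqrt{q_eq_f}} .$$
Here $Q\succeq0$, and (4) gives $Q_{ee}\le z_e/(21y_e)\le1/20$ and $0\le M_{ee}\le1/20$.

By Cauchy–Schwarz, $\Gamma_{ef}\le q_eq_f$. Also $0\le\varphi'\le2$ and $\varphi(r)\ge r$ on $[0,1]$. Hence, for each live $f$,
$$\sum_eR_eM_{ef}^2\le\frac4{y_f}\sum_ey_e\varphi(R_e)\Gamma_{ef}\le\frac{4z_f}{21y_f}\le\frac15 . \tag{5}$$

For the analysis only, form a set $U$ by including each live $e$ independently with probability $R_e$. Let $Q_U$ and $M_U$ be the corresponding principal submatrices. Put $m=\sum_eR_e$. Then $m>3n'$, because every open job has $F_j>3$. The diagonal bounds and (5) give
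$$\mathbf E\Big[|U|-4\operatorname{tr}Q_U-\tfrac94\|M_U\|_{\mathrm F}^2\Big]\ge m\Big(1-\tfrac15-\tfrac94\big(\tfrac15+\tfrac1{400}\big)\Big)>\frac m3>n'.$$

Fix a set $U$ for which the bracketed quantity exceeds $n'$. At most $4\operatorname{tr}Q_U$ eigenvalues of $Q_U$ exceed $1/4$. At most $\frac94\|M_U\|_{\mathrm F}^2$ singular values of $M_U$ exceed $2/3$. By counting dimensions, some nonzero $\xi$ supported on $U$ satisfies the $n'$ gradient constraints together with
$$\xi^{\mathsf T}Q\xi\le\tfrac14|\xi|^2,\qquad |M_U\xi|\le\tfrac23|\xi| .$$
In this direction, $\Psi''\le-\frac{42}{12}|\xi|^2\le-\gamma|\rho|^2$. ◁

It remains to count steps. Every retained option has $|w_e|^2\le1/x_e\le260N$. While $\Psi\le10N$, the quantities $\|G\|$ and $1/(F_j-3)$ are at most $10N$. The derivatives of $G$, $F_j$ and $\Psi$ of order at most three are bounded-degree polynomial expressions in $R$, the $w_e$, $G$ and the $1/(F_j-3)$.

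Consequently there is $L=\operatorname{poly}(N)\ge1$ with the following property. Within distance $1/L$ of the current point, we have $B\succ0$, all open jobs have $F_j>3$, and all directional derivatives of $\Psi$ of order at most three are bounded by $L$.

Set $\eta=\gamma/L$. In the first case of R3, the derivative along $\rho$ is at most $-\gamma$. In the second case it is nonpositive, and the second derivative is at most $-\gamma$ by Claim 4.4. In either case, Taylor's theorem shows that a step of length $u\le\eta$ decreases $\Psi$ by at least $\gamma u^2/3$.

So the invariants persist, and there are at most $30N/(\gamma\eta^2)$ full steps. Each shortened step reduces the number of live options, so there are at most $N$ of those. All margins are inverse polynomial, and it suffices to compute each direction to $O(\log N)$ bits.

At termination, $R$ is the indicator of an assignment in the support of $x$. The invariant $B\succ0$ then gives (2) with $(\alpha,\beta)=(13,56)$. ◀

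## 5 Paving in unitarily invariant norms

Anderson's paving conjecture [1], proved in [13], is Theorem 2.2(d). We extend it to the whole sequence of singular values.

▶ **Theorem 5.1.** *For $0<\varepsilon\le1/2$, every zero-diagonal complex matrix $T$ has a partition $\Pi$ into $\varepsilon^{-O(1)}$ parts such that*
$$s_k(T_\Pi)\le620\,\frac{\mathsf{Top}_{\varepsilon k}(T)}{k}\qquad\text{for all }k\ge1 .$$

For $k=1$, the right side is $620\,\varepsilon\|T\|$, as in ordinary paving.

Now let $f$ be a monotone, symmetric norm on finitely supported sequences. We say that $f$ *admits paving* if, for every $\delta>0$, there is an $r$ such that every zero-diagonal matrix $T$, of any size, has a partition into at most $r$ parts with $f(T_\Pi)\le\delta f(T)$.

Let $D_mu$ repeat each entry of $u$ exactly $m$ times, and put $d_m=\sup_{u\ne0}f(D_mu)/f(u)$. The sequence $d_m$ is non-decreasing and submultiplicative, and $d_m\le m$. The *lower Boyd index* of $f$ is $\lim_m\log m/\log d_m\in[1,\infty]$. It exceeds 1 exactly when $d_m<m$ for some $m$.

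▶ **Theorem 5.2.** *A monotone, symmetric norm admits paving if and only if its lower Boyd index exceeds 1.*

To prove Theorem 5.1, we give each coordinate its own spectral cutoff. Below the cutoffs, the matrix becomes bounded after a diagonal scaling, and ordinary paving applies. Above them, it is built from short vectors of widely varying lengths, and Theorem 3.1 applies.

▶ **Lemma 5.3.** *Let $T$ be Hermitian with zero diagonal, and let $0<\varepsilon\le1/2$. There is a partition $\Pi$ into $\varepsilon^{-O(1)}$ parts with the following property. For every $k\ge1$, deleting fewer than $k$ suitably chosen coordinates from $T_\Pi$ leaves a matrix whose $\mathsf{Top}_k$ norm is at most $62\,\mathsf{Top}_{\varepsilon k}(T)$.*

**Proof.** We may discard zero rows and columns. Let $Q_{\le t}$ and $Q_{>t}$ denote spectral projections of $|T|$. For each coordinate $j$, let $\theta_j$ be the least number of the form $2^a$, $a\in\mathbb Z$, such that
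$$\mathbf e_j^*|T|Q_{>\theta_j}\mathbf e_j\le\varepsilon\theta_j. \tag{6}$$
This exists because $|T|_{jj}>0$. Put $\Theta=\operatorname{diag}(\theta_j)$.

*Decomposing $T$.* For $p\in\{1/2,1\}$, let $K_p$ be the matrix whose $j$-th column is $\theta_j^{-p}|T|^pQ_{\le\theta_j}\mathbf e_j$. Let $Q_a$ be the spectral projection of $|T|$ for $(2^{a-1},2^a]$, and let $C_a$ project onto the coordinates with $\theta_j=2^a$. Then
$$K_p=\sum_{i\ge0}\sum_a2^{-ap}|T|^pQ_{a-i}C_a .$$
For fixed $i$, the inner terms have mutually orthogonal column spaces and mutually orthogonal row spaces. Each has norm at most $2^{-ip}$. Hence $\|K_p\|\le(1-2^{-p})^{-1}<4$.

Put $J=\operatorname{sign}(T)$ and $X=|T|^{1/2}-K_{1/2}\Theta^{1/2}$. The $j$-th column of $X$ is $X_j=|T|^{1/2}Q_{>\theta_j}\mathbf e_j$, so (6) says that $|X_j|^2\le\varepsilon\theta_j$. Expanding $X^*JX$ gives
$$T=X^*JX+H_1\Theta+\Theta H_1^*-\Theta^{1/2}H_2\Theta^{1/2}, \tag{7}$$
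where $H_1=JK_1$ and $H_2=K_{1/2}^*JK_{1/2}$ have norm at most 16. Since $T$ has zero diagonal, (7) remains true when we remove the diagonals of $X^*JX$, $H_1$ and $H_2$.

We also need the bound
$$s_i(XX^*)\le25\,s_i(T)\qquad\text{for all }i. \tag{8}$$
To see this, let $u=s_i(T)$. The matrix $Q_{>u}X$ has rank less than $i$. The columns of $Q_{\le u}X$ with $\theta_j\ge u$ vanish. On the remaining columns, the definition of $X$ bounds the norm of $Q_{\le u}X$ by $\sqrt u+4\sqrt u$. Fact 2.1(d) gives (8).

*Choosing the partition.* By Theorem 2.2(d), pave the off-diagonal parts of $H_1$ and $H_2$ to operator norm at most $\varepsilon$.

A third partition comes from Theorem 3.1 with $\alpha=\beta=2$. Let $r=\lceil1/\varepsilon\rceil$. Give job $j$ the options $\mathbf e_i\otimes X_j$, $i\in[r]$, each with weight $1/r$ and height $\varepsilon\theta_j$. The resulting assignment partitions the coordinates into $r$ parts. Let $\Pi$ be the common refinement of the three partitions. By Fact 2.1(c), refining preserves the norm bounds obtained from each one.

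*Bounding $\mathsf{Top}_k$.* Fix $k$, and put $t=\mathsf{Top}_{\varepsilon k}(T)/(\varepsilon k)$. Delete the coordinates with $\theta_j>2t$.

Since $t\ge s_{\lceil\varepsilon k\rceil}(T)$, we have $\operatorname{tr}(|T|Q_{>t})\le\mathsf{Top}_{\varepsilon k}(T)=\varepsilon kt$. For a deleted coordinate, (6) fails at $\theta_j/2>t$, so $\mathbf e_j^*|T|Q_{>t}\mathbf e_j>\varepsilon t$. Thus fewer than $k$ coordinates are deleted.

On the remaining coordinates, $\Theta\preceq2tI$. The three paved terms involving $H_1$ and $H_2$ therefore have total operator norm at most $6\varepsilon t$. The removed diagonal of $X^*JX$ has norm at most $2\varepsilon t$. Together, these contribute at most $8\varepsilon kt$ to $\mathsf{Top}_k$.

Finally, let the columns of $W$ be the chosen options of the remaining jobs. Under the third partition, $X^*JX$ becomes $W^*(I_r\otimes J)W$. Theorem 3.1(a), at threshold $2\varepsilon t$, gives
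$$WW^*\preceq\tfrac2r\,I_r\otimes XX^*+4\varepsilon tI .$$
By Fact 2.1(e) and (8), this term contributes at most
$$2\,\mathsf{Top}_{k/r}(XX^*)+4\varepsilon kt\le54\,\varepsilon kt.$$
The total is at most $62\,\varepsilon kt=62\,\mathsf{Top}_{\varepsilon k}(T)$. ◀

**Proof of Theorem 5.1.** Apply Lemma 5.3 to $(T+T^*)/2$ and $(T-T^*)/(2\mathrm i)$, whose $\mathsf{Top}$ norms are at most those of $T$. Let $\Pi$ be the common refinement of the two partitions.

For each $l\ge1$, deleting at most $2(l-1)$ coordinates from $T_\Pi$ leaves $\mathsf{Top}_l$ norm at most $124\,\mathsf{Top}_{\varepsilon l}(T)$. The deletion is a perturbation of rank at most $4(l-1)$. Hence
$$s_{5l-4}(T_\Pi)\le124\,\mathsf{Top}_{\varepsilon l}(T)/l.$$
Take $l=\lceil k/5\rceil$. ◀

**Proof of Theorem 5.2.** Suppose first that $d_m<m$ for some $m$. By submultiplicativity and monotonicity, $d_m=O(m^c)$ for some $c<1$. Write $s=s(T)$. We have
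$$\frac{\mathsf{Top}_{\varepsilon k}(T)}k=\int_0^\varepsilon s_{\lceil uk\rceil}\,du\le\int_0^\varepsilon(D_{\lceil1/u\rceil}s)_k\,du .$$
The partition of Theorem 5.1 therefore satisfies
$$f(T_\Pi)\le620\,f(T)\int_0^\varepsilon d_{\lceil1/u\rceil}\,du=O(\varepsilon^{1-c})\,f(T).$$
So $f$ admits paving.

Conversely, suppose that $r$ parts suffice for $\delta=1/8$. Given a finitely supported $u\ge0$, let $T$ be the direct sum of the $2r\times2r$ blocks $u_i(\mathbf 1\mathbf 1^{\mathsf T}-I)/(2r)$. Then
$$f(T)\le f(u)+f(D_{2r}u)/(2r)\le2f(u).$$

A partition into $r$ parts splits block $i$ into pieces of some sizes $n_1,\dots,n_r$. Their largest singular values are $u_i\max\{n_a-1,0\}/(2r)$, and these sum to at least $u_i/2$. Averaging these $r$ numbers within each block cannot increase a symmetric norm. Hence $f(T_\Pi)\ge f(D_ru)/(2r)$ for every such partition.

Some partition has $f(T_\Pi)\le f(T)/8\le f(u)/4$. It follows that $d_r\le r/2<r$. ◀

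The partition in Theorem 5.1 does not depend on $f$. For example, for any $p_0>1$, a single paving works for all Schatten norms with $p\in[p_0,\infty]$, and its number of parts depends only on $p_0$ and $\delta$. The trace norm does not admit paving.
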